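\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\GFT}{\textup{GFT}}
\newcommand{\OPT}{\textup{OPT}_{\textup{simple}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{Learning Gains From Trade by Ironing: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Babaioff, Frey and Nisan showed that for one seller and two buyers with independent values, a dominant-strategy, strongly budget-balanced mechanism with nearly optimal gains from trade can be learned efficiently from samples. We give a short proof. The mechanism is Myerson's auction with each buyer's revenue curve replaced by his bilateral gains-from-trade curve. The slopes of the ironed empirical curves both define the mechanism and certify that it is nearly optimal for the true distribution. The proof needs no structure theorem for optimal mechanisms and no dynamic program. It also works for any number of buyers, a case that Babaioff, Frey and Nisan left open.
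\end{abstract}

\section{Introduction}

A seller holds one item that several buyers would like to have. When values are private and no outside money is available, some beneficial trades must in general be missed \cite{MS83}. A designer who has only seen samples of the values would still like to lose as little as possible of the gains from trade (GFT). Babaioff, Frey and Nisan \cite{BFN24} studied this task for the following class.

\begin{definition}
A mechanism is \emph{simple} if it is deterministic, dominant-strategy incentive compatible (DSIC), ex-post individually rational (IR), strongly budget balanced, and normalized, meaning that agents who do not trade make and receive no payments.
\end{definition}

We write $\OPT(\V)$ for the supremum of the expected GFT of simple mechanisms when the values are drawn from $\V$.

\subsection*{Starting point: two buyers}

The main result of \cite{BFN24}, their Theorem 4, says that with two buyers and independent values in $[0,1]$, this benchmark can be reached up to $\varepsilon$ with polynomial time and polynomially many samples. It is the case $n=2$ of the theorem proved here.\footnote{They also show that learning is impossible for correlated values. That is a separate result, which we do not revisit.}

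\begin{theorem}\label{thm:learn}
Consider one seller and $n$ buyers whose values are drawn from an arbitrary product distribution $\V=V_s\times V_1\times\dots\times V_n$ on $[0,1]^{n+1}$. There is an algorithm that, given $\varepsilon,\delta\in(0,1)$ and
\[
t=\Bigl\lceil \frac{18n^2}{\varepsilon^2}\ln\frac{2(n+1)}{\delta}\Bigr\rceil
\]
samples from $\V$, performs $O(nt\log t)$ arithmetic operations and comparisons and outputs a simple mechanism. With probability at least $1-\delta$, its expected GFT on $\V$ is at least $\OPT(\V)-\varepsilon$.
\end{theorem}

The proof in \cite{BFN24} has four stages. It represents a simple mechanism by a ``compatible'' pair of price functions. It makes the pair monotone and ``tight'' by three rounds of constrained optimization, using semicontinuity to show that the optima exist. It searches over such pairs with a two-dimensional dynamic program. Finally, it proves uniform convergence over all monotone pairs.

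\subsection*{The new proof: ironing the gains from trade}

We treat one buyer at a time. Suppose that buyer $i$ and the seller are alone and face a posted price. As the price varies, plot their expected GFT against the probability that the buyer accepts. The slope of the non-decreasing concave hull of this curve gives each value $v_i$ a \emph{score} $\varphi_i(v_i)$. The mechanism selects the buyer with the highest positive score and offers his threshold bid to the seller.

The analysis compares every mechanism with one number, $\E[\max_i\varphi_i(v_i)]$: ours attains it, and no simple mechanism exceeds it. Both facts follow from inequalities that involve only one buyer and the seller. These inequalities hold exactly for the empirical distribution, and hence approximately for the true one. So we never have to describe an optimal mechanism for the true distribution, or evaluate a competing mechanism on the sample. The only outside tools are the Dvoretzky--Kiefer--Wolfowitz inequality and the computation of a planar convex hull.

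Along the way we obtain Theorem 3 of \cite{BFN24}, again for any number of buyers.

\begin{theorem}\label{thm:compute}
For explicitly given independent distributions with at most $k$ support points each, a GFT-optimal simple mechanism can be computed with $O(nk\log (k+1))$ operations.
\end{theorem}

\subsection*{Open Problems}

The argument relies on there being one seller and on strong budget balance. It does not answer the questions of \cite{BFN24} about several agents on both sides, or about weak budget balance. We also have not determined the best dependence of the sample size on $n$.

\subsection{Additional related work}

Ironing is due to Myerson \cite{Mye81}, and the view of virtual values as slopes of a revenue curve to Bulow and Roberts \cite{BR89}. Elkind \cite{Elk07} treats finite supports, and Hartline and Roughgarden \cite{HR08} iron objectives other than revenue. Cole and Roughgarden \cite{CR14} iron empirical revenue curves. The closest precedent for our analysis is that of Roughgarden and Schrijvers \cite{RS16}, who bound the revenue loss for i.i.d.\ bidders by the error in a one-dimensional curve, using the same concentration inequality. Our contribution is to show that this method applies to GFT with a strategic seller under strong budget balance.

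That dominant strategies and budget balance essentially force a posted price in bilateral trade goes back to Hagerty and Rogerson \cite{HR87}. Lemma~\ref{lem:prices} is the corresponding observation of \cite{BFN24}, which we prove again.

We know of no earlier proof of the learning theorem other than the original one. General results on product distributions \cite{CD17,HMS26} offer a substitute for its fourth stage, but not for the other three. The device of exchanging one marginal at a time, used in Lemma~\ref{lem:transfer}, comes from that literature. Recent work on the sample complexity of trade concerns other classes, such as fixed-price mechanisms \cite{CLM26} and Bayesian incentive-compatible bilateral mechanisms \cite{SLW26}.

\section{Model and Notation}

\subsection{Simple Mechanisms}

The seller has value $v_s\ge0$, and the buyers have values $v=(v_1,\dots,v_n)\in\mathbb{R}_{\ge0}^n$. At a bid profile $(v_s,v)$, a simple mechanism either makes no trade and no payments, or lets one buyer $i$ \emph{win}: he receives the item and pays a price $p$ to the seller. In a trade the winner's utility is $v_i-p$ and the seller's is $p-v_s$. All other utilities are zero. IR means that $v_s\le p\le v_i$ in every trade. DSIC means that no agent ever gains by misreporting. Mechanisms are measurable, so that expectations are defined.

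\subsection{Gains From Trade}

A trade with buyer $i$ gains $v_i-v_s$, which is the sum of all utilities. We denote the expected gain of a mechanism $M$ by $\GFT(M,\V)$. Throughout, $\V$ is a product distribution on $[0,1]^{n+1}$, possibly with atoms.

A \emph{ray at $p\ge0$} is one of the two sets $[p,\infty)$ and $(p,\infty)$. For a ray $R$ at $p$, let
\[
g_i(R)=\E\bigl[(v_i-v_s)\,\ind{v_s\le p}\,\ind{v_i\in R}\bigr].
\]
This is the GFT of posting the price $p$ to the seller and buyer $i$, who accepts when $v_i\in R$. We write $x^+=\max\{x,0\}$.

\section{Prices in Simple Mechanisms}

All we need to know about a simple mechanism is that neither party to a trade can move its price.

\begin{lemma}\label{lem:prices}
Fix a simple mechanism. Let $P(v)$ be the price at the profile $(0,v)$, or $0$ if there is no trade there.
\begin{enumerate}
\item[(a)] For every $v_s$, a trade at $(v_s,v)$ has price $P(v)$.
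\item[(b)] For every $i$ and $v_{-i}$ there is a $p\ge0$ such that, for every $v_s$, the set of winning bids of buyer $i$ is empty or a ray at $p$, and he pays $p$ when he wins.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let the price be $p\ge0$. If $p>P(v)$, a seller of value $0$ gains by bidding $v_s$. If $p<P(v)$, there is a trade at $(0,v)$, and a seller of value $v_s$ gains by bidding $0$.

(b) Fix a $v_s$ at which $i$ can win; if there is none, any $p$ will do. By DSIC, all his winning bids pay the same price $p$, and every bid above $p$ wins. By IR, no bid below $p$ wins. If two seller bids give rays at $p$ and $p'$, then any $v_i>\max\{p,p'\}$ lies in both, and (a) gives $p=P(v)=p'$.
\end{proof}

\begin{remark}\label{rem:who}
The seller can still influence \emph{who} buys. For example, offer the item at price $1/2$ to the two buyers in turn, starting with buyer 1 if $v_s\le1/4$ and with buyer 2 if $1/4<v_s\le1/2$; otherwise do not trade. This mechanism is simple, and both of its price functions in the sense of \cite{BFN24} are identically $1/2$. Both buyers can exceed these prices at once, so the pair is not compatible. Thus Lemma 3.3 of \cite{BFN24} overlooks some simple mechanisms. Our upper bound covers them as well.
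\end{remark}

\section{Nearly Optimal Simple Mechanisms under Independence}

A \emph{score} is a non-decreasing, right-continuous function $\varphi_i:\mathbb{R}_{\ge0}\to[0,1]$ that takes finitely many values. We count $0$ among its jumps if $\varphi_i(0)>0$. The following property is all that we ask of the scores.

\begin{definition}[Accurate Scores]
Let $\eta\ge0$. Scores $\varphi=(\varphi_1,\dots,\varphi_n)$ are \emph{$\eta$-accurate} for $\V$ if, for every buyer $i$,
\begin{align}
g_i(R)&\le \E[\varphi_i(v_i)\ind{v_i\in R}]+\eta &&\text{for every ray $R$,}\label{eq:up}\\
g_i(R)&\ge \E[\varphi_i(v_i)\ind{v_i\in R}]-\eta &&\text{for every $R=[p,\infty)$ with $p$ a jump of $\varphi_i$.}\label{eq:low}
\end{align}
\end{definition}

\begin{definition}[The Score Mechanism]
The mechanism $M_\varphi$ selects the buyer with the highest positive score, if there is one, breaking ties by index. Let $p$ be the lowest bid with which he would still be selected. He buys at price $p$ if $v_s\le p$. In all other cases there is no trade.
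\end{definition}

Let $\Phi(v)=\max_i\varphi_i(v_i)$.

\subsection{The GFT of the Score Mechanism}

\begin{lemma}\label{lem:lower}
The mechanism $M_\varphi$ is simple. If \eqref{eq:low} holds, then $\GFT(M_\varphi,\V)\ge\E[\Phi]-n\eta$.
\end{lemma}

\begin{proof}
Fix $i$ and $v_{-i}$. The set $R$ of bids with which $i$ is selected is either empty or equal to $[p,\infty)$ for a jump $p$ of $\varphi_i$. In the latter case he buys, at price $p$, exactly when $v_s\le p\le v_i$. So each buyer faces either no offer or a take-it-or-leave-it price, determined by the other bids. The same is true of the seller, and hence $M_\varphi$ is simple.

By independence, the expected gain from trades with $i$, given $v_{-i}$, is $g_i(R)$, or $0$ if $R$ is empty. By \eqref{eq:low} it is at least $\E[\varphi_i(v_i)\ind{i\text{ is selected}}\mid v_{-i}]-\eta$. Average over $v_{-i}$, sum over $i$, and use $\sum_i\varphi_i(v_i)\ind{i\text{ is selected}}=\Phi(v)$.
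\end{proof}

\subsection{An Upper Bound for Every Simple Mechanism}

If the seller could only accept or veto a trade determined by the buyers' bids, the same calculation with \eqref{eq:up} in place of \eqref{eq:low} would give a matching upper bound. To allow for Remark~\ref{rem:who}, we split the GFT into the agents' utilities and cover each by a share of $\Phi$.

\begin{lemma}\label{lem:upper}
If \eqref{eq:up} holds, then every simple mechanism $M$ has $\GFT(M,\V)\le\E[\Phi]+n\eta$.
\end{lemma}

\begin{proof}
Let $F(p)=\Pr[v_s\le p]$ and $r(p)=\E[(p-v_s)^+]$. Writing $v_i-v_s=(v_i-p)+(p-v_s)$ and using independence turns \eqref{eq:up} into
\begin{equation}\label{eq:split}
\E\bigl[(\varphi_i(v_i)-r(p))\ind{v_i\in R}\bigr]\ \ge\ F(p)\,\E[(v_i-p)^+]-\eta
\qquad\text{for each ray $R$ at $p$.}
\end{equation}

Let $P$ be as in Lemma~\ref{lem:prices}. The seller's share is $c_s(v)=r(P(v))$. By part (a) of that lemma, it is at least her expected utility given $v$. For the buyers, let
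\[
w_i(v)=\Pr\nolimits_{v_s}[\,i\text{ wins at }(v_s,v)\,]\,/\,F(P(v)),\qquad\text{where }0/0=0.
\]
A trade requires $v_s\le P(v)$, so $\sum_iw_i(v)\le1$. Say that buyer $i$ \emph{leads} at $v$ if he wins at $(0,v)$ and $\varphi_j(v_j)\le c_s(v)$ for every other buyer $j$. At most one buyer leads. The share of buyer $i$ is
\[
c_i(v)=\begin{cases}
\varphi_i(v_i)-c_s(v)&\text{if $i$ leads at $v$,}\\
w_i(v)\,\bigl(\varphi_i(v_i)-c_s(v)\bigr)^+&\text{otherwise.}
\end{cases}
\]

\emph{The shares sum to at most $\Phi(v)$.} If $i$ leads, the other buyers' shares vanish and the sum is $\varphi_i(v_i)$. If nobody leads, then either some score exceeds $c_s(v)$, or there is no trade at $(0,v)$ and $c_s(v)=r(0)=0$. Either way $\Phi(v)\ge c_s(v)$. Since $\sum_iw_i(v)\le1$, the buyers' shares then total at most $\Phi(v)-c_s(v)$.

\emph{Each buyer's share covers his expected utility, up to $\eta$.} Fix $i$ and $v_{-i}$, and take $p$ from Lemma~\ref{lem:prices}(b). Let $\alpha$ be the probability, over $v_s$, that $i$ has a winning bid. His expected utility is $u=\alpha\,\E[(v_i-p)^+]$, and $\alpha\le F(p)$ by IR. We show that $\E_{v_i}[c_i]\ge u-\eta$.
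\begin{itemize}
\item Suppose that $i$ leads for some $v_i$. Let $R$ be his ray of winning bids at $v_s=0$. On $R$ we have $c_s=r(p)$, so he leads on all of $R$. Off $R$ he does not lead, so $c_i\ge0$. Hence $\E_{v_i}[c_i]$ is at least the left side of \eqref{eq:split}, which is at least $u-\eta$.
\item Suppose that $i$ never leads. Then $c_i\ge0$, which suffices if $\alpha=0$. If $\alpha>0$, then for all $v_i>p$ we have $P(v)=p$ and $w_i(v)=\alpha/F(p)\le1$. Applying \eqref{eq:split} to $(p,\infty)$ gives
\[
\E_{v_i}[c_i]\ \ge\ \frac{\alpha}{F(p)}\,\E\bigl[(\varphi_i(v_i)-r(p))\ind{v_i>p}\bigr]\ \ge\ u-\eta.
\]
\end{itemize}
Adding up the expected utilities, $\GFT(M,\V)\le\E[c_s+\sum_ic_i]+n\eta\le\E[\Phi]+n\eta$.
\end{proof}

Together, the two lemmas give the following.

\begin{corollary}\label{cor:main}
If $\varphi$ is $\eta$-accurate for $\V$, then $\GFT(M_\varphi,\V)\ge\OPT(\V)-2n\eta$.
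\end{corollary}

\section{Computing the Scores for Finite Distributions}

For finite supports, ironing yields scores with no error.

\begin{lemma}\label{lem:iron}
If every marginal of $\V$ has at most $k$ support points, then $0$-accurate scores exist and can be computed with $O(nk\log(k+1))$ operations.
\end{lemma}

\begin{proof}
Fix a buyer $i$ with support $a_1<\dots<a_m$. Put
\[
q_j=\Pr[v_i\ge a_j],\qquad \gamma_j=g_i([a_j,\infty)),\qquad a_{m+1}=\infty,\qquad q_{m+1}=0.
\]
Follow the upper convex hull of $(0,0),(q_m,\gamma_m),\dots,(q_1,\gamma_1)$ from the origin to its highest point, and then continue horizontally. The result is the graph of a concave, non-decreasing, piecewise linear function $H$ on $[0,\infty)$. It satisfies $H(0)=0$ and $H(q_j)\ge\gamma_j$, and each of its corners is one of the points $(q_j,\gamma_j)$. Its slopes lie in $[0,1]$, because $0\le\gamma_j\le q_j$.

On $[a_j,a_{j+1})$, let $\varphi_i$ be the slope of $H$ on $[q_{j+1},q_j]$. Below $a_1$, let $\varphi_i$ be $0$, the slope of $H$ beyond $q_1$. By concavity, $\varphi_i$ is a score. Since $\Pr[v_i=a_\ell]=q_\ell-q_{\ell+1}$,
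\[
\E[\varphi_i(v_i)\ind{v_i\ge a_j}]=\sum_{\ell= j}^m\bigl(H(q_\ell)-H(q_{\ell+1})\bigr)=H(q_j).
\]
A jump of $\varphi_i$ is a point $a_j$ for which $H$ has a corner at $q_j$. There $H(q_j)=\gamma_j$, which proves \eqref{eq:low}.

For \eqref{eq:up}, let $R$ be a ray. If it misses the support, both sides are $0$. Otherwise let $a_j$ be its least support point. Replacing $R$ by $[a_j,\infty)$ keeps the same buyer values and weakly raises the price, which only adds trades of non-negative gain. Hence $g_i(R)\le\gamma_j\le H(q_j)=\E[\varphi_i(v_i)\ind{v_i\in R}]$.

Finally, $\gamma_j=\Pr[v_s\le a_j]\,\E[v_i\ind{v_i\ge a_j}]-q_j\,\E[v_s\ind{v_s\le a_j}]$. After sorting, prefix sums give all the points in $O(k)$ operations, and the usual scan finds their hull in $O(k)$ more.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compute}]
Rescale the values into $[0,1]$, and apply Lemma~\ref{lem:iron} and Corollary~\ref{cor:main} with $\eta=0$.
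\end{proof}

\section{Learning the Scores from Samples}

It remains to check that accuracy survives a small change in the marginals.

\begin{lemma}\label{lem:transfer}
Let $\U$ and $\V$ be product distributions on $[0,1]^{n+1}$ whose corresponding marginal distribution functions differ by at most $\beta$ everywhere. Scores that are $0$-accurate for $\U$ are $3\beta$-accurate for $\V$.
\end{lemma}

\begin{proof}
Corresponding marginals agree up to $\beta$ on every half-line, closed or open, by taking complements and limits. If $h:[0,1]\to[0,1]$ is monotone, then $\E[h]=\int_0^1\Pr[h>z]\,dz$, and each set $\{h>z\}$ is a half-line intersected with $[0,1]$. So exchanging the marginal changes $\E[h]$ by at most $\beta$.

The function $\varphi_i(v_i)\ind{v_i\in R}$ is such an $h$. The integrand of $g_i(R)$ takes values in $[0,1]$, is non-decreasing in $v_i$, and is non-increasing in $v_s$. Exchanging these two marginals one after the other changes $g_i(R)$ by at most $2\beta$. Thus \eqref{eq:up} and \eqref{eq:low} each lose at most $3\beta$.
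\end{proof}

\begin{algorithm}[Iron the Empirical Curves]\label{alg:learn}
Draw $t$ samples, and let $\U$ be the product of the $n+1$ empirical marginals. Compute $0$-accurate scores $\varphi$ for $\U$ as in Lemma~\ref{lem:iron}. Return $M_\varphi$.
\end{algorithm}

We use the Dvoretzky--Kiefer--Wolfowitz inequality \cite{DKW56} with Massart's constant \cite{Mas90}: if $\widehat G$ is the empirical distribution function of $t$ independent samples from any distribution function $G$, then $\Pr[\sup_x|\widehat G(x)-G(x)|>\beta]\le2e^{-2t\beta^2}$ for all $\beta>0$.

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
By Lemmas~\ref{lem:lower} and~\ref{lem:iron}, Algorithm~\ref{alg:learn} returns a simple mechanism within the stated time. Put $\beta=\varepsilon/(6n)$. With probability at least $1-2(n+1)e^{-2t\beta^2}\ge1-\delta$, all $n+1$ empirical distribution functions are within $\beta$ of the true ones. In that event $\varphi$ is $3\beta$-accurate for $\V$ by Lemma~\ref{lem:transfer}, and Corollary~\ref{cor:main} gives
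\[
\GFT(M_\varphi,\V)\ \ge\ \OPT(\V)-6n\beta\ =\ \OPT(\V)-\varepsilon.\qedhere
\]
\end{proof}

\end{document}
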